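\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\title{Calibrating a Priority Sample After the Fact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show how to reweight a priority sample so that it matches $d$ attribute totals revealed only after sampling. The new weights are non-negative and use nothing beyond the sample and the totals. Suppose that the attributes of the $n$ items are independent of the sampling randomness and have coherence $O(d/k)$, and let $L=\ln(8n/\delta)$. With $k+O(\sqrt{kdL}+dL\ln L)$ samples, the totals are matched exactly with probability $1-\delta$. Moreover, up to an error of $\delta$ times the total weight, the estimator is a Rao--Blackwellization of threshold sampling with expected size $k$. That Rao--Blackwellization is unbiased, and under every convex loss it is as accurate as threshold sampling with the best regression coefficients for each query. For small $\delta$, $\Omega(\sqrt{kd})$ extra samples can be necessary.
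\end{abstract}

\section{Background}
A collection of $n$ items has positive weights $w_1,\ldots,w_n$ with sum $W$. We keep a small sample, and later use it to estimate queries $\sum_i a_iw_i$, such as subset sums. By then we often know something else about the data. A router may report exact traffic counts per port, or a census may publish totals per region. Formally, each item has a vector of attributes $x_i\in\R^d$, which we can read only if the item was sampled, and we are told the totals
\[
z=\sum_{i=1}^n w_ix_i .
\]
Like the queries, the relevant attributes are unknown at sampling time. We want to use $z$ to improve our estimates without giving up the guarantees that the sample already had.

\subsection{Threshold and Priority Sampling}
Let $u_1,\ldots,u_n$ be independent and uniform on $[0,1]$. For a fixed $\tau>0$, \emph{threshold sampling} keeps the items with $u_i/w_i\le\tau$ and uses the Horvitz--Thompson weights
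\[
\hat w_i=\one[u_i\le p_i]\cdot\frac{w_i}{p_i},\qquad\text{where } p_i=\min(1,\tau w_i).
\]
Its expected size is $k=\sum_ip_i$. The $\hat w_i$ are unbiased and independent, and their total variance is the least possible at that expected size \citep{DLT07}.

\emph{Priority sampling} \citep{Ohl98,DLT07} keeps a fixed number $m$ of items: the set $\cS$ of those with the smallest values of $u_i/w_i$, stored with their $u_i$. \citet{Sze06} proved that $m=k+1$ is enough to match the total variance of threshold sampling, and \citet{DFMSZ23} gave a short proof of the worst-case form of his bound. These results concern one loss function, and they do not use side information.

\subsection{Calibration}
Weights $\tilde w$ are \emph{calibrated} if $\sum_i\tilde w_ix_i=z$. Calibration is a standard step in survey sampling \citep{DS92}. Its benchmark is the estimator
\begin{equation}\label{eq:oracle}
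\sum_i a_i\hat w_i-\theta\cdot\Big(\sum_i\hat w_ix_i-z\Big),
\end{equation}
whose error involves only the residuals $a_i-\theta\cdot x_i$. The best coefficient vector $\theta$ depends on the query and on the unsampled items. Fitting it on the sample introduces bias and can produce negative weights. It also destroys the independence on which tail bounds and uniform error bounds for $\hat w$ rest.

Part of this difficulty has been overcome before. \citet{HR54} and \citet{Mic59} gave unbiased calibrated estimators whose weights may be negative. \citet{CK08} gave unbiased weights for sampling with exponential ranks when the single total $W$ is known. Balanced sampling methods match $d$ totals, but they need every $x_i$ before the sample is drawn. Appendix~\ref{app:refine} contains a fuller comparison.

A sample drawn without knowledge of the attributes cannot match a total that rests on a few rarely sampled items. We measure this obstacle as follows. Let $\cK=\{i:p_i<1\}$ and $v_i=p_i(1-p_i)$, and define the \emph{coherence} $\gamma$ by
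\[
\Sigma=\sum_{i\in\cK}v_ix_ix_i^T,\qquad \gamma=\max_{i\in\cK}\,x_i^T\Sigma^{-1}x_i .
\]
We assume that $\Sigma$ is invertible, which amounts to deleting totals that are redundant on $\cK$. Taking a trace shows that $\gamma\ge d/k$. If the totals are the weights of $d$ disjoint groups of comparable weight that cover the data, and all $p_i\le1/2$, then $\gamma=O(d/k)$. Write
\[
\Delta(L)=\sqrt{\gamma L}+\gamma L\ln L .
\]
Throughout, $C,C_0,C_1$ and the constants in $O(\cdot)$ are absolute.

\begin{theorem}\label{thm:main}
Fix $\tau$ with $k\ge1$. Fix attributes, independently of $u_1,\ldots,u_n$, with $\Sigma$ invertible and coherence $\gamma$. Let $0<\delta\le1/2$ and $L=\ln(8n/\delta)$, and let $\cS$ be a priority sample of size
\[
m\ge k\,(1+C\Delta(L)).
\]
The weights $\tilde w$ defined in \eqref{eq:est} depend only on $\tau$, $z$, and $(u_i,w_i,x_i)_{i\in\cS}$, and satisfy the following.
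\begin{enumerate}
\item They vanish outside $\cS$, and $0\le\tilde w_i\le w_i/p_i$.
\item They are calibrated with probability at least $1-\delta$.
\item There is a random vector $w^*$ that is always calibrated, with
\[
\E[\hat w\mid w^*]=w^*\qquad\text{and}\qquad\E\|\tilde w-w^*\|_1^2\le\delta^2W^2 .
\]
\end{enumerate}
\end{theorem}

When $\gamma=O(d/k)$, the sample size is $k+O(\sqrt{kdL}+dL\ln L)$. This is $(1+o(1))k$ for all $d=o(k/(L\ln L))$. The third property lets one vector of weights compete with \eqref{eq:oracle} for all queries, all coefficients and all convex losses at once.

\begin{corollary}\label{cor:oracle}
In Theorem~\ref{thm:main}, $\E w^*=w$. For all fixed $a_1,\ldots,a_n\in\R^q$, $\Theta\in\R^{q\times d}$ and convex $\varphi:\R^q\to\R$,
\[
\E\varphi\Big(\sum_i(w_i^*-w_i)\,a_i\Big)\le\E\varphi\Big(\sum_i(\hat w_i-w_i)(a_i-\Theta x_i)\Big).
\]
In particular, for every fixed query $a\in[-1,1]^n$, the estimate $a\cdot\tilde w$ has bias at most $\delta W$, and
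\[
\sqrt{\E(a\cdot\tilde w-a\cdot w)^2}\;\le\;\min_{\theta}\sqrt{\sum_i\frac{1-p_i}{p_i}\,w_i^2(a_i-\theta\cdot x_i)^2}\;+\;\delta W .
\]
\end{corollary}
\begin{proof}
Since $w^*$ is calibrated, replacing $a_i$ by $a_i-\Theta x_i$ does not change $\sum_i(w^*_i-w_i)a_i$. Now apply Jensen's inequality to $w^*=\E[\hat w\mid w^*]$. For the last statement, take $\varphi$ to be the square and use the triangle inequality.
\end{proof}

Thus any Chernoff, matrix Chernoff or chaining bound that is proved through the expectation of a convex function transfers from independent sampling to $w^*$. The constants are unchanged, and the bound may be applied to the residuals.

The weights $\tilde w$ are given by $d$-dimensional integrals. Appendix~\ref{app:alg} replaces these by random draws while keeping calibration exact.

\begin{theorem}\label{thm:alg}
Under the hypotheses of Theorem~\ref{thm:main}, a randomized algorithm given the same data and $L$ uses $\mathrm{poly}(m,L)$ operations on real numbers and returns weights $w'$ with properties 1 and 2. They satisfy $\E\varphi(w')\le\E\varphi(\hat w)+\delta W$ for every convex $\varphi:\R^n\to\R$ that is $1$-Lipschitz in $\ell_1$.
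\end{theorem}

Section~\ref{sec:disc} shows that the dependence on $\gamma$ is optimal in the worst case, up to logarithmic factors. Appendix~\ref{app:refine} removes the error $\delta W$ altogether, given a known bound on the attributes and a larger sample of random size.

\section{Main Analysis}\label{sec:main}
We first convert each $u_i$ with $i\in\cK$ to a \emph{score}:
\[
s_i=\begin{cases}\frac{1}{1-p_i}\ln\frac{p_i}{u_i} & u_i\le p_i,\\[4pt] \frac1{p_i}\ln\frac{1-u_i}{1-p_i} & u_i>p_i.\end{cases}
\]
The scores are independent. Writing $y_+=\max(y,0)$, the density of $s_i$ is
\begin{equation}\label{eq:dens}
f_i(y)=v_i\exp(p_iy-y_+).
\end{equation}
Threshold sampling keeps the items with positive scores. A slightly larger sample also sees those with slightly negative scores, because for $b>0$,
\begin{equation}\label{eq:visible}
s_i>-b\quad\Longrightarrow\quad u_i<1-(1-p_i)e^{-p_ib}\le(1+b)\tau w_i .
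\end{equation}

For $\beta\in\R^d$, let $\hat w(\beta)$ be the threshold sampling weights after each score is shifted by $x_i\cdot\beta$. That is, $\hat w_i(\beta)=\one[s_i+x_i\cdot\beta>0]/\tau$ for $i\in\cK$, and $\hat w_i(\beta)=w_i$ otherwise. Define the convex function
\[
H_\cS(\beta)=\sum_{i\in\cS\cap\cK}(s_i+x_i\cdot\beta)_+\;-\;\tau\Big(z-\sum_{i\in\cS\setminus\cK}w_ix_i\Big)\cdot\beta ,
\]
and let $\pi_\cS$ be the distribution on $\R^d$ with density proportional to $e^{-H_\cS}$. Our estimator is
\begin{equation}\label{eq:est}
\tilde w_i=\begin{cases}\E_{\beta\sim\pi_\cS}\,\hat w_i(\beta)& i\in\cS,\\ 0& i\notin\cS.\end{cases}
\end{equation}
If $e^{-H_\cS}$ is not integrable, we use $\beta=0$ instead.

Let $H$, $\pi$ and $w^*$ be the same three objects with $\cS$ replaced by the set of all items. Let $s=(s_i)_{i\in\cK}$, and let $X$ be the matrix with rows $x_i$ for $i\in\cK$. It has rank $d$. We show first that $w^*$ has the properties we want, and then that the unsampled items hardly affect it.

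\begin{claim}\label{clm:cal}
If $e^{-H_\cS}$ is integrable, then $\tilde w$ is calibrated.
\end{claim}
\begin{proof}
The function $H_\cS$ is Lipschitz, and almost everywhere
\begin{equation}\label{eq:grad}
\nabla H_\cS(\beta)=\tau\Big(\sum_{i\in\cS}\hat w_i(\beta)x_i-z\Big).
\end{equation}
A positive integrable log-concave function decays exponentially, so $\int\nabla(e^{-H_\cS})=0$. Hence \eqref{eq:grad} has mean zero under $\pi_\cS$.
\end{proof}

\begin{claim}\label{clm:rb}
The vector $w^*$ is calibrated, and $\E[\hat w\mid w^*]=w^*$. If $\beta$ is drawn from $\pi$ given $s$, then $s+X\beta$ has the same distribution as $s$.
\end{claim}
\begin{proof}
We have $H(\beta)=\sum_{i\in\cK}[(s_i+x_i\cdot\beta)_+-p_i\,x_i\cdot\beta]$. By \eqref{eq:dens}, $e^{-H(\beta)}$ is proportional to the joint density of the scores at the point $s+X\beta$. It is therefore integrable, and the proof of Claim~\ref{clm:cal} applies.

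Let $\cF$ be the $\sigma$-field generated by the affine subspace $s+X\R^d$. Given $\cF$, the density of $s$ on this subspace is proportional to the joint density. So $s+X\beta$ is a fresh draw from the conditional distribution of $s$ given $\cF$. It follows that $s+X\beta$ is distributed as $s$ and that $w^*=\E[\hat w\mid\cF]$.
\end{proof}

The main step is to show that the shifts $x_i\cdot\beta$ are small. We do this indirectly, by showing that a large shift could be detected from the scores. For a single score, the obvious statistic is
\[
\lambda_j(y)=v_j(y-\E s_j),\qquad\text{for which}\qquad\E\lambda_j(s_j+\zeta)=v_j\zeta .
\]
By \eqref{eq:dens}, $v_js_j$ is distributed as $p_jE-(1-p_j)E'$ for independent standard exponentials $E,E'$. Thus $\E|\lambda_j(s_j)|^\ell\le\ell!\,C^\ell$. This statistic has constant variance, which is too large when $p_j$ is small. If the shift is known to be bounded, we can do better.

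\begin{claim}\label{clm:local}
For each $j\in\cK$ and $R\ge1$ there is a function $\psi_{j,R}$ with the following property. Whenever $|\zeta|\le R$, the variable $\xi=\psi_{j,R}(s_j+\zeta)-v_j\zeta$ satisfies
\begin{equation}\label{eq:mom}
\E\xi=0,\qquad\E|\xi|^\ell\le\ell!\,C^\ell\,v_jR\quad\text{for all integers }\ell\ge2 .
\end{equation}
\end{claim}
\begin{proof}
If $v_jR\ge1$, take $\lambda_j$. Otherwise, fix a smooth function $q_0$ that is supported on $[-2,2]$ and equals the identity on $[-1,1]$. Put $q(y)=Rq_0(y/R)$ and
\[
\psi_{j,R}=v_jq+(1-2p_j)q'-q''.
\]
Away from $0$ we have $v_jf_j-(1-2p_j)f_j'-f_j''=0$. At $0$, $f_j$ is continuous and $f_j'$ jumps by $-v_j$. Integrating by parts therefore gives
\[
\E\psi_{j,R}(s_j+\zeta)=v_jq(\zeta)=v_j\zeta .
\]
Also $|\psi_{j,R}|=O(v_jR+1+1/R)=O(1)$. Since $f_j\le v_j$, the variable $\psi_{j,R}(s_j+\zeta)$ is non-zero with probability at most $4Rv_j$. This gives the moment bounds.
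\end{proof}

\begin{claim}\label{clm:shift}
Let $\gamma$ be any upper bound on the coherence, and let $L\ge\max(2,\ln n)$. Let $\beta$ be a random vector, possibly dependent on $s$, such that $s+X\beta$ is distributed as $s$. Then for every fixed $x$ with $x^T\Sigma^{-1}x\le\gamma$,
\[
\Pr\big[|x\cdot\beta|>C_0\Delta(L)\big]\le e^{-L}.
\]
\end{claim}
\begin{proof}
Change coordinates so that $\Sigma=I$. Then $x$ and all the $x_i$ with $i\in\cK$ have squared length at most $\gamma$. Call these the \emph{test vectors}. We construct a map $T$ that is \emph{equivariant}, meaning that $T(s+X\beta)=T(s)+\beta$ identically, and that satisfies $|x\cdot T(s)|=O(\Delta(L))$ with probability at least $1-e^{-L}/2$. This suffices, since $\beta=T(s+X\beta)-T(s)$ and both terms have the same distribution.

\medskip\noindent\emph{Splitting the items.}
Let $J=1+\lceil\log_2L\rceil$ and $\kappa=C_1\gamma LJ$, where $C_1$ is large. Let $B=\{j\in\cK:v_j\kappa\ge1\}$. Set $\mu_0=\cdots=\mu_{J-1}=2J$ and $\mu_J=2$. Assign each item of $\cK\setminus B$ independently to one of the batches $0,\ldots,J$, choosing batch $r$ with probability $1/\mu_r$. Let $\alpha_{rj}$ equal $1$ if $j\in B$, $\mu_r$ if $j$ is in batch $r$, and $0$ otherwise. Put
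\[
\Sigma_r=\sum_j\alpha_{rj}v_jx_jx_j^T .
\]
Then $\E\Sigma_r=I$, and each random summand is positive semidefinite with norm at most $2J\gamma/\kappa=2/(C_1L)$. The matrix Bernstein inequality \citep{Tro12} gives $\Pr[\|\Sigma_r-I\|>1/2]\le2d\,e^{-\Omega(C_1L)}$. Since $d\le n\le e^L$, some assignment has $\Sigma_r\succeq I/2$ for all $r$. Fix one.

\medskip\noindent\emph{The map.}
Let $\rho=\max(1,\kappa)$ and $R_r=\rho\,n^{2^{-r}}$. Define
\[
T_0=\Sigma_0^{-1}\sum_j\alpha_{0j}x_j\lambda_j(s_j),\qquad
T_r=T_{r-1}+\Sigma_r^{-1}\sum_j\alpha_{rj}x_j\,\psi^{(r)}_j(s_j-x_j\cdot T_{r-1}),
\]
where $\psi^{(r)}_j$ is $\lambda_j$ for $j\in B$ and $\psi_{j,R_{r-1}}$ otherwise. The map $T_0$ is equivariant, and hence so is each $T_r$. We take $T=T_J$.

For $r\ge1$, write $\zeta_j=-x_j\cdot T_{r-1}$ and $\xi_j=\psi_j^{(r)}(s_j+\zeta_j)-v_j\zeta_j$. Since $\sum_j\alpha_{rj}v_j\zeta_jx_j=-\Sigma_rT_{r-1}$, every test vector $y$ satisfies
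\begin{equation}\label{eq:err}
y\cdot T_r=\sum_jc_j\xi_j,\qquad c_j=\alpha_{rj}\,y^T\Sigma_r^{-1}x_j .
\end{equation}
The same formula holds for $r=0$ with $\xi_j=\lambda_j(s_j)$. The coefficients are deterministic, and
\[
\max_j|c_j|\le2\mu_r\gamma,\qquad\sum_jc_j^2v_j\le\mu_r\,y^T\Sigma_r^{-1}y\le2\mu_r\gamma .
\]
Consider any part of the sum \eqref{eq:err} whose $\xi_j$ are independent and satisfy \eqref{eq:mom}. By Bernstein's inequality, except with probability $e^{-6L}$ its absolute value is
\begin{equation}\label{eq:bern}
O\big(\sqrt{R\mu_r\gamma L}+\mu_r\gamma L\big).
\end{equation}
Because $\mu_r\gamma L\le2\kappa/C_1$, this is at most $(\sqrt{R\kappa}+\kappa)/4$ when $C_1$ is large.

\medskip\noindent\emph{The error.}
We show by induction that $|y\cdot T_r|\le R_r$ for all test vectors, outside the failure events of these applications of Bernstein's inequality. For $r=0$, the moment bound on $\lambda_j$ gives $|y\cdot T_0|=O(nL\max_j|c_j|)\le n\kappa\le R_0$, again except with probability $e^{-6L}$.

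For $r\ge1$, split \eqref{eq:err} in two. For $j\in B$ we have $\xi_j=\lambda_j(s_j)$, whatever the value of $T_{r-1}$. These variables satisfy \eqref{eq:mom} with $R=\kappa$, so they contribute at most $\kappa/2$.

The scores in batch $r$ are independent of $T_{r-1}$, which uses only $B$ and earlier batches. Condition on any value of $T_{r-1}$ with all $|\zeta_j|\le R_{r-1}$. By Claim~\ref{clm:local}, the batch contributes at most $(\sqrt{R_{r-1}\kappa}+\kappa)/4$. Both $\kappa$ and $\sqrt{R_{r-1}\kappa}$ are at most $R_r$, which completes the induction.

In the last round, $R_{J-1}\le\rho\,n^{1/L}\le e\rho$ and $\mu_J=2$. So \eqref{eq:bern} gives the sharper bound
\[
|x\cdot T_J|\le\kappa/2+O\big(\sqrt{\rho\gamma L}+\gamma L\big)=O\big(\sqrt{\gamma L}+\kappa\big)=O(\Delta(L)).
\]
The total failure probability is at most $2(n+1)(J+1)e^{-6L}\le e^{-L}/2$.
\end{proof}

Small shifts do not reach the unsampled items, so $H_\cS=H$ where $\pi$ has most of its mass. Elsewhere $H_\cS$ can be smaller than $H$, and we must check that $\pi_\cS$ does not gain mass there. We use the lemma of \citet{Bor74}: if $\nu$ is a log-concave probability measure, $Q$ is a symmetric convex set with $\nu(Q)=1-\sigma>0$, and $t\ge1$, then
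\begin{equation}\label{eq:borell}
1-\nu(tQ)\le(1-\sigma)\Big(\frac{\sigma}{1-\sigma}\Big)^{(t+1)/2}.
\end{equation}

\begin{claim}\label{clm:trunc}
Let $b>0$ and $Q=\{\beta:\|X\beta\|_\infty\le b/3\}$. Suppose that $\pi(Q)\ge1-\epsilon$ with $\epsilon\le1/10$, and that $\cS$ contains every item with $u_i\le(1+b)\tau w_i$. Then $e^{-H_\cS}$ is integrable, $\pi_\cS(Q)\ge1-2\epsilon$, and $\pi_\cS(\cdot\mid Q)=\pi(\cdot\mid Q)$. Moreover, $\hat w(\beta)$ vanishes outside $\cS$ for all $\beta\in Q$.
\end{claim}
\begin{proof}
By \eqref{eq:visible}, every item outside $\cS$ lies in $\cK$ and has $s_i\le-b$. So on $3Q$ we have $H_\cS=H$, and $\hat w(\beta)$ vanishes outside $\cS$.

For $r\ge3$, let $\nu_r$ be the distribution proportional to $e^{-H_\cS}$ on the bounded set $rQ$, and let $\sigma_r=1-\nu_r(Q)$. Conditioned on $3Q$, the distributions $\nu_r$ and $\pi$ agree, so $\nu_r(3Q\setminus Q)\le\epsilon$. Taking $t=3$ in \eqref{eq:borell},
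\[
\sigma_r\le\epsilon+\frac{\sigma_r^2}{1-\sigma_r}.
\]
This rules out $\sigma_r=1/4$. Since $\sigma_3\le\epsilon$ and $\sigma_r$ is continuous in $r$, we have $\sigma_r<1/4$ for all $r$. The same inequality now gives $\sigma_r\le\epsilon+\sigma_r/3$, so $\sigma_r\le2\epsilon$. Let $r\to\infty$.
\end{proof}

The main theorem now follows by combining these claims.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Property 1 holds by definition. Let $\epsilon=(\delta/4n)^2$ and $b=3C_0\Delta(5L)$, and define $Q$ as in Claim~\ref{clm:trunc}. Claims~\ref{clm:rb} and~\ref{clm:shift}, with a union bound over the items, give
\[
\E[1-\pi(Q)]\le ne^{-5L}\le\epsilon^2 .
\]
So $\pi(Q)\ge1-\epsilon$ with probability at least $1-\epsilon$.

The number of items with $u_i\le(1+b)\tau w_i$ is a sum of independent indicators with mean at most $(1+b)k$. With probability at least $1-\epsilon$, it is at most
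\[
(1+b)k+O\big(\sqrt{(1+b)kL}+L\big)=k+O(k\Delta(L)),
\]
where we used $\gamma k\ge1$. This is at most $m$, and then $\cS$ contains all these items.

Thus Claim~\ref{clm:trunc} applies with probability at least $1-2\epsilon$, and Claim~\ref{clm:cal} gives property 2. Since $1\le k\le\tau W$, we have $w_i/p_i=\max(w_i,1/\tau)\le W$. So $|\tilde w_i-w_i^*|\le W$ always, and $|\tilde w_i-w_i^*|\le2\epsilon W$ when Claim~\ref{clm:trunc} applies. Hence
\[
\E\|\tilde w-w^*\|_1^2\le n^2W^2(4\epsilon^2+2\epsilon)\le\delta^2W^2 .
\]
Together with Claim~\ref{clm:rb}, this is property 3.
\end{proof}

\section{Discussion and a Lower Bound}\label{sec:disc}
Why are the totals enough? Consider an item whose score is negative both before and after the shift. By \eqref{eq:dens}, the shift multiplies its likelihood by $\exp(\tau w_ix_i\cdot\beta)$. The product of these factors over all unsampled items depends only on their combined total, which we know. A conditional expectation that involves the whole data set can therefore be approximated from a sample. The same density makes the gradient of $H$ proportional to the calibration error, so that error averages to zero.

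The case $d=1$ and $x_i=1$ is instructive. Suppose that all $p_i<1$ and that $k$ is an integer. Then $H$ is minimized by a shift that leaves exactly $k$ scores positive. This is the move made by priority sampling, which adjusts the threshold until the sample has the right size. Our estimator lets the threshold be a linear function of the attributes, and it averages over thresholds instead of choosing the best one.

Several ingredients are classical in statistics. The density \eqref{eq:dens} is the asymmetric Laplace likelihood of Bayesian quantile regression \citep{YM01}. Minimizing $H$ leads by duality to regression rank scores \citep{GJ92}. Averaging over shifts goes back to \citet{Pit39}, and the map in Claim~\ref{clm:shift} is an iterated one-step estimator with sample splitting. Here the likelihood is not an assumption about the data: we obtain it by transforming the sampler's own random numbers.

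One extra sample suffices for total variance. Convex losses require more, even for a scheme that knows the attributes in advance.

\begin{claim}\label{clm:lower}
Let $k=hd$ for positive integers $h$ and $d$. There is an instance with $\gamma=2d/k$ for which the following holds. Suppose that $\tilde w$ has at most $m$ non-zero entries and is calibrated with probability at least $1-\delta$. Suppose also that $\E\varphi(\tilde w)\le\E\varphi(\hat w)+\delta W$ for every convex $\varphi$ that is $1$-Lipschitz in $\ell_1$. Then
\[
m\ge k+\tfrac14\sqrt{kd}-4\delta k .
\]
\end{claim}
\begin{proof}
Take $d$ groups of $2h$ items of weight $1$, let the totals be the group weights, and set $\tau=1/2$. Then $W=2k$ and $\gamma=2/h$. For $y\in\R^{2h}$, define
\[
\phi(y)=\max_{|I|\le h}\sum_{i\in I}y_i+\sum_i(y_i-1)_+ .
\]
This function is convex, non-negative and $2$-Lipschitz in $\ell_1$. Suppose that $y$ has sum $h$ and has $r$ non-zero entries. If $r\ge h$, the first term is at least $h^2/r\ge2h-r$. If $r<h$, the first term is at least $h$ and the second is at least $h-r$. In both cases $\phi(y)\ge2h-r$.

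Let $\varphi(\tilde w)$ be the sum of $\phi(\tilde w/2)$ over the groups. It is $1$-Lipschitz, and it is at least $2k-m$ when $\tilde w$ is calibrated. So $\E\varphi(\tilde w)\ge2k-m-2\delta k$. On the other hand, for $N\sim\mathrm{Bin}(2h,1/2)$,
\[
\E\varphi(\hat w)=d\,\E\min(N,h)=d\Big(h-\frac h2\binom{2h}{h}4^{-h}\Big)\le k-\tfrac14\sqrt{kd}.
\]
Comparing the two bounds proves the claim.
\end{proof}

So the term $k\sqrt\gamma$ in Theorem~\ref{thm:main} is needed when $\delta\le\frac1{32}\sqrt{d/k}$. The term $k\gamma$ is needed too. If $n=d$, the $x_i$ are the standard basis vectors and all $p_i=p\le1/2$, then calibration requires all $d\ge k\gamma/2$ items. We have not determined the optimal logarithmic factors.

\appendix
\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}
We draw two independent batches of shifts and correct each using the other, following the idea of \citet{Mic59}. We need one fact about sampling \citep{LV06}. If $F$ is convex and $G$-Lipschitz on a ball of radius $R$ in $\R^d$, then the distribution proportional to $e^{-F}$ on that ball can be sampled within total variation distance $\epsilon$, using $\mathrm{poly}(d,GR,\ln(1/\epsilon))$ operations and evaluations of $F$.

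\begin{proof}
If the sample contains every item, return $w$. Otherwise $m<n$. Let $\epsilon=e^{-KL}$ for a large constant $K$, and let $b=3C_0\Delta((2K+1)L)$. As in the proof of Theorem~\ref{thm:main}, with a larger $C$, we have $b\le m$, and Claim~\ref{clm:trunc} applies with probability at least $1-2\epsilon$. Condition on any $u_1,\ldots,u_n$ for which it applies. Whenever a step below fails, the algorithm returns zero.

Since $e^{-H_\cS}$ is integrable, the $x_i$ with $i\in\cS\cap\cK$ span $\R^d$. Change coordinates so that $\sum_{i\in\cS\cap\cK}x_ix_i^T=I$, and let $g=\nabla H_\cS$ and $R=m^2$. By Claim~\ref{clm:cal},
\[
g(\beta)=\sum_{i\in\cS\cap\cK}\tau\big(\hat w_i(\beta)-\tilde w_i\big)x_i ,
\]
so $\|g\|_2\le\sqrt m$. The set $Q$ lies in the ball of radius $R$. Hence we can sample from $\pi_\cS$ within total variation distance $3\epsilon$ in $\mathrm{poly}(m,L)$ operations. We analyze exact draws and charge the difference to the failure probability.

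Under $\pi_\cS$, integration by parts gives $\E g=0$ and $\E g\beta^T=I$. By \eqref{eq:borell}, $\E\|\beta\|_2^2=O(R^2)$. So conditioning on $Q$ changes each of the two expectations by at most $O(\sqrt{m\epsilon}\,R)$.

Draw two independent batches of $N$ shifts $\beta_j$. For one batch, let $\bar\beta$, $\bar g$ and $M$ be the averages of $\beta_j$, $g(\beta_j)$ and $g(\beta_j)(\beta_j-\bar\beta)^T$. Let $\bar g'$ be the average of $g$ over the other batch. Call the batch \emph{regular} if all $\|\beta_j\|_2\le R$ and $\|M-I\|\le1/2$. Its members receive the coefficients
\[
c_j=\frac1{2N}\Big(1-(\beta_j-\bar\beta)^TM^{-1}\bar g'\Big)
\]
if it is regular, and $c_j=1/(2N)$ otherwise. The algorithm succeeds if both batches are regular and $\|\bar g\|_2,\|\bar g'\|_2\le1/(4R)$. By Hoeffding's inequality, applied entrywise to draws conditioned on $Q$, some $N=\mathrm{poly}(m,L)$ makes the failure probability $O(N\epsilon)$.

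Let $\hat w_\cS(\beta)$ be $\hat w(\beta)$ with the entries outside $\cS$ set to zero. On success, return $w'=\sum_jc_j\hat w_\cS(\beta_j)$, where the sum is over both batches. The $c_j$ are then non-negative and sum to $1$. The two batches contribute $(\bar g-\bar g')/2$ and $(\bar g'-\bar g)/2$ to $\sum_jc_jg(\beta_j)$. So $w'$ is calibrated, by \eqref{eq:grad}.

It remains to bound the loss. We may assume that $\varphi(0)=0$, so that $|\varphi|\le nW$ on all the vectors involved. Because $\bar g'$ has mean zero and is independent of the batch containing $j$, the conditional mean of $c_j$ given that batch is $1/(2N)$. Thus
\[
\E\sum_jc_j\varphi(\hat w_\cS(\beta_j))=\E_{\beta\sim\pi_\cS}\varphi(\hat w_\cS(\beta)).
\]
On success, the sum on the left is at least $\varphi(w')$ by convexity. In all cases $\sum_j|c_j|\le1+4R\sqrt m$. Using Claim~\ref{clm:trunc} to pass from $\pi_\cS$ to $\pi$, we obtain
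\[
\E\varphi(w')\le\E_{\beta\sim\pi}\varphi(\hat w(\beta))+O\big(N\epsilon\cdot R\sqrt m\cdot nW\big).
\]
Now remove the conditioning, at a further cost of $O(\epsilon nW)$. By Claim~\ref{clm:rb}, the first term averages to $\E\varphi(\hat w)$. For large $K$, the remaining terms total at most $\delta W$, and the failure probability is at most $\delta$.
\end{proof}

\section{Comparison to Earlier Results and a Refinement}\label{app:refine}
One line of work shares our setting, in which the sample is drawn first and adjusted afterwards. Regression and calibration estimators attain the variance of \eqref{eq:oracle} asymptotically \citep{DS92}. For growing $d$, see \citet{PS19}, and the bias corrections that \citet{LD21} and \citet{LYW23} developed for randomized experiments. These results describe the variance or limiting distribution of a single estimate. Theorem~\ref{thm:main} holds at finite sample sizes, gives bounded non-negative weights, and controls any number of queries jointly. The closest result for sketches is the subset conditioning of \citet{CK08}, which treats the single total $W$.

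A second line of work chooses the sample with all attributes in hand. It includes the cube method \citep{DT04}, sub-isotropic rounding \citep{Ban19}, and the unbiased reweightings of \citet{Hav26} and \citet{WL26}. Wang and Li preserve $W$ and $d$ further totals using $m$ items. They bound the covariance by at most $1/(m-d)$ times the residual covariance of one weighted draw. Their result needs no coherence assumption and, for variance, fewer extra samples than ours. However, it reads the whole data set, fixes the totals before sampling, and bounds only second moments. Domination for all convex functions has been studied for vector balancing by \citet{Erc26}, also with full access to the input.

Some error in property 3 is unavoidable at a fixed size $m<n$. If $\E[\hat w\mid\tilde w]=\tilde w$, then $\tilde w$ is non-zero wherever $\hat w$ is, and $\hat w$ has full support with positive probability. With a sample of random size, we can remove the error. The price is that $L$ grows to $d+L$, and that a bound on the attributes must be known.

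\begin{theorem}\label{thm:exact}
Let $\tau$, the attributes, $\delta$ and $L$ be as in Theorem~\ref{thm:main}. Suppose that we know a norm on $\R^d$ satisfying
\[
\|X\beta\|_\infty\le\|\beta\|\le\sqrt{\gamma\,\beta^T\Sigma\beta}\qquad\text{for all }\beta,
\]
where $\gamma$ may now exceed the coherence. For $b>0$, let $\cS=\{i:u_i\le(1+2b)\tau w_i\}$. There is a randomized estimator $w^\circ$, supported on $\cS$ and using only the sample, $\tau$, $z$, $b$ and the norm, such that $\E[\hat w\mid w^\circ]=w^\circ$ exactly. If $b\ge C\Delta(d+L)$, then $w^\circ$ is calibrated with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
We use the auxiliary variable of slice sampling \citep{Nea03}. Draw a standard exponential $E$ and let
\[
P=\{\beta:H(\beta)\le H(0)+E\}.
\]
This is a convex body containing $0$. If its diameter is at most $b$, let $w^\circ$ be the average of $\hat w(\beta)$ over $P$. Otherwise let $w^\circ=\hat w$. In the first case $w^\circ$ is calibrated, because $\int_P\nabla H=-\int\nabla(H(0)+E-H)_+=0$.

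Define $P_\cS$ in the same way from $H_\cS$. By \eqref{eq:visible}, $P$ and $P_\cS$ agree on the ball of radius $2b$. Both are convex and contain $0$, so they are equal if either has diameter at most $b$. In that case $\hat w(\beta)$ vanishes outside $\cS$ for all $\beta\in P$. Hence the sample and the totals determine $w^\circ$.

Let $U(s)=\sum_{i\in\cK}((s_i)_+-p_is_i)$ and $h=U(s)+E$. The pair $(s,h)$ has density proportional to $e^{-h}\,\one[U(s)\le h]$. So given $\cF$ and $h$, the vector $s$ is uniform on the set $s+XP$. This set, and with it the diameter of $P$, is determined by $\cF$ and $h$. Therefore $w^\circ$ is a conditional expectation of $\hat w$: we condition on $\cF$ and $h$, and also on $s$ when the diameter exceeds $b$.

Finally, draw $\beta$ uniformly from $P$, so that $s+X\beta$ is distributed as $s$. In coordinates where $\Sigma=I$, apply Claim~\ref{clm:shift} with parameter $L'=3(d+L)$ to $\sqrt\gamma$ times each point of a $1/2$-net of the unit sphere. Such a net needs at most $5^d$ points. With $R=2C_0\Delta(L')$, we get $\Pr[\|\beta\|>R]\le5^de^{-L'}$.

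By Markov's inequality, with probability at least $1-\delta$, less than a $2^{-d-1}$ fraction of $P$ lies outside the ball $D$ of radius $R$. Then $P\subseteq3D$. Indeed, if $y\in P\setminus3D$, the set $\frac12y+\frac12(P\cap D)$ would lie in $P\setminus D$ and would have more than $2^{-d-1}$ times the volume of $P$. So the diameter of $P$ is at most $6R\le b$.
\end{proof}

\end{document}
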